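\documentclass[runningheads]{llncs}

\usepackage{amssymb,amsmath,mathrsfs}

\newcommand{\imp}{\supset}
\newcommand{\conv}[1]{\overline{#1}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\bx}[1]{[#1]}
\newcommand{\axs}{\mathcal{A}}
\newcommand{\hik}{\mathsf{HIK_m}(\Sigma)}
\newcommand{\km}{\mathsf{K_m}}
\newcommand{\calc}[1]{\mathsf{H}^{#1}(\Sigma,\axs)}
\newcommand{\cmp}[1]{(\mathrm{cmp}_{#1})}
\newcommand{\val}[1]{\lVert #1\rVert}
\newcommand{\alg}{\mathbb{B}}
\newcommand{\ea}{\mathbf{a}}
\newcommand{\eb}{\mathbf{b}}
\newcommand{\ec}{\mathbf{c}}

\begin{document}

\title{A Fresh-Atom Rule for Unrestricted Intuitionistic Grammar Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Lyon axiomatized the intuitionistic grammar logics given by seriality and context-free path conditions. We add one inference rule, which introduces a fresh atom as a local complement of a formula. This yields a finite, sound, and strongly complete Hilbert calculus, in the same language, whenever the alphabet is finite and the accessibility relations are constrained by finitely many Sahlqvist conditions. In particular, every finite unrestricted grammar is covered, with one axiom per production. If the rule is allowed at every radius, the result extends to all canonical classical logics with converses. For a single inclusion $R_s\subseteq R_t$, where $t$ has length at least three and does not cancel down to $s$, we show that the rule cannot be replaced by axioms in finitely many atoms.
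\end{abstract}

\section{Introduction}\label{sec:intro}

Fari\~nas del Cerro and Penttonen~\cite{CerPen88} associated multi-modal logics with formal grammars. A production is read as an inclusion $R_s\subseteq R_t$, where $R_s$ and $R_t$ are the composites of accessibility relations along two strings. Over classical logic, the axiom $\dia{s}p\imp\dia{t}p$ captures this inclusion for all $s$ and $t$, by Sahlqvist's theorem~\cite{BlaRijVen01}. The context-free productions, in which $t$ is a single character, include reflexivity and transitivity. Density, confluence, and commutation need longer strings.

The intuitionistic modal logics of Fischer Servi~\cite{Ser84} and of Plotkin and Stirling~\cite{PloSti86}, and the tense logic of Ewald~\cite{Ewa86}, can be interpreted on \emph{bi-relational} models, which carry an intuitionistic preorder as well as accessibility relations. Lyon~\cite{Lyo21} brought grammar logics into this setting. His main theorem gives sound and strongly complete Hilbert calculi for all combinations of seriality and context-free inclusions, with converse modalities. The nested sequent systems developed since~\cite{Lyo22,Lyo25} treat the same conditions.

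Two lines of work reach further. The first starts from an intuitionistic axiom and computes a frame condition, which in general also mentions the preorder. It includes the treatment of Scott--Lemmon axioms in~\cite{MarMorStr21,PloSti86} and Sahlqvist theories over non-classical bases~\cite{ConPalZha19,GroShiClo26}. The second starts from a condition on accessibility alone, but adds names for worlds to the syntax. Simpson~\cite{Sim94} treats all geometric conditions in this way, for a semantics of first-order Kripke structures, and he observes that the confluence axiom does not axiomatize his logic of directed frames.

Our aim is to start from an arbitrary Sahlqvist condition on accessibility and obtain a finite Hilbert calculus, while keeping the language and the models of~\cite{Lyo21}. We use the rule
$$
\frac{A\land\bx{S}(D\lor q)\imp B\lor\dia{S}(D\land q)}{A\imp B}\;\cmp{S}
\qquad (q \text{ not in } A,B,D),
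$$
where $S$ is a finite set of strings, and $\bx{S}$ and $\dia{S}$ abbreviate a conjunction of boxes and a disjunction of diamonds along these strings. The rule lets a derivation treat $q$ as the classical complement of $D$ at the worlds reached along $S$. It has \emph{radius} $r$ if $S$ consists of all strings of length at most $r$. We prove the following.
\begin{itemize}
\item Over a finite alphabet, every finite set of Sahlqvist conditions has a sound and strongly complete calculus with one extra axiom scheme per condition and the rule at one fixed radius. For a grammar, the extra axioms are just $\dia{s}A\imp\dia{t}A$ (Cor.~\ref{cor:finite}).
\item With the rule for all finite $S$, the same construction works for the frames of every canonical classical logic with converses, over any countable alphabet (Thm.~\ref{thm:complete}).
\item Let $|t|\geq 3$, and suppose that deleting adjacent converse characters cannot turn $t$ into $s$. For the condition $R_s\subseteq R_t$, the rule can be neither replaced by axioms in finitely many atoms nor restricted to a radius below $|t|$ (Thm.~\ref{thm:necessary}).
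\end{itemize}

Rules with a fresh atom go back to Gabbay's irreflexivity rule~\cite{Gab81} and the density rule of Takeuti and Titani~\cite{TakTit84}; Venema~\cite{Ven93} showed how well such rules combine with converses and Sahlqvist axioms in classical logic. Our main difficulty is that a rule of fixed radius supplies complements only to a bounded modal depth. We overcome it by building classical modal operators on a complete Boolean algebra, and then applying the density argument by which Givant and Venema~\cite{GivVen99} show that Sahlqvist equations survive completions.

Sect.~\ref{sec:logics} presents the semantics and the calculi, and Sect.~\ref{sec:sound-complete} proves them sound and complete. Sect.~\ref{sec:necessary} shows that the rule is needed, and Sect.~\ref{sec:conclusion} lists the questions that remain.

\section{Unrestricted Intuitionistic Grammar Logics}\label{sec:logics}

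We use the language and models of~\cite{Lyo21}. An \emph{alphabet} $\Sigma$ is a non-empty countable set with a fixed-point-free involution $x\mapsto\conv{x}$, called \emph{converse}. The converse of a string $s=x_1\cdots x_n$ is $\conv{s}:=\conv{x}_n\cdots\conv{x}_1$. We write $\varepsilon$ for the empty string and $\Sigma^{\leq r}$ for the set of strings of length at most $r$. Formulae are given by
$$
A ::= p \mid \bot \mid A\lor A \mid A\land A \mid A\imp A \mid \dia{x}A \mid \bx{x}A,
$$
with $p$ in a denumerable set $\Phi$ of atoms and $x\in\Sigma$. We put $\top:=\bot\imp\bot$, use $\leftrightarrow$ for bi-implication, and let $\land$ and $\lor$ bind more tightly than $\imp$. For a string $s$, the prefixes $\dia{s}$ and $\bx{s}$ are the corresponding sequences of modalities. For a finite set $S$ of strings, $\dia{S}A:=\bigvee_{s\in S}\dia{s}A$ and $\bx{S}A:=\bigwedge_{s\in S}\bx{s}A$.

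\begin{definition}[Frames and Models]
A \emph{$\Sigma$-frame} is a non-empty set $W$ with relations $R_x\subseteq W\times W$, for $x\in\Sigma$, such that $R_{\conv{x}}$ is the converse of $R_x$. We write $R_s$ for the composite along $s$, with $R_\varepsilon$ the identity. A \emph{bi-relational frame} is a $\Sigma$-frame with a preorder $\leq$ such that:
\begin{description}
\item[(F1)] if $wR_xv\leq v'$, then $w\leq w'R_xv'$ for some $w'$;
\item[(F2)] if $wR_xv$ and $w\leq w'$, then $w'R_xv'$ for some $v'\geq v$.
\end{description}
A \emph{bi-relational model} adds a valuation $V:W\to 2^{\Phi}$ with $V(w)\subseteq V(u)$ whenever $w\leq u$.
\end{definition}

Condition (F1) for $x$ is (F2) for $\conv{x}$, so we only ever check (F2).

\begin{definition}[Semantic Clauses]
In a bi-relational model, $w\Vdash p$ iff $p\in V(w)$. The connectives $\bot$, $\land$, and $\lor$ are evaluated classically at each world, and:
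\begin{itemize}
\item $w\Vdash A\imp B$ iff $u\Vdash A$ implies $u\Vdash B$ for all $u\geq w$;
\item $w\Vdash\dia{x}A$ iff $v\Vdash A$ for some $v$ with $wR_xv$;
\item $w\Vdash\bx{x}A$ iff $v\Vdash A$ whenever $w\leq uR_xv$.
\end{itemize}
A formula is \emph{valid} on a bi-relational frame if it holds at all worlds under all valuations.
\end{definition}

Truth persists along $\leq$~\cite[Lem.~1]{Lyo21}. Hence validity on a frame is preserved by substitution.

We specify frame conditions by formulae read \emph{classically} on $\Sigma$-frames. For a set $\axs$ of such formulae, $\km(\Sigma,\axs)$ is the least classical normal modal logic containing $\axs$ and all $p\imp\bx{x}\dia{\conv{x}}p$. It is \emph{canonical} if its canonical frame validates it.

\begin{definition}[Conditions]
A \emph{positive} formula is built from atoms, $\top$, and $\bot$ with $\land$, $\lor$, and diamonds. A \emph{condition} is an implication $\alpha\imp\beta$ whose sides are built in the same way, but may also use classical negation $\neg$. The \emph{address} of a subformula occurrence is the string of the diamonds above it, outermost first. The \emph{depth} of a condition is the greatest length of an address in it.

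A condition is \emph{simple} if each occurrence of an atom in $\beta$ is under an even number of negations, and each occurrence in $\alpha$ is under no negation or under an odd number.
\end{definition}

Every formula is classically equivalent to a condition $\top\imp\beta$. The condition $\dia{s}p\imp\dia{t}p$ is simple, and it is valid on a $\Sigma$-frame iff $R_s\subseteq R_t$.

Up to classical equivalence, a \emph{Sahlqvist formula} has the form $\neg\theta$, where $\theta$ is built with $\land$, $\lor$, and diamonds from boxed atoms $\bx{s}p$ and negative formulae. Here a formula is \emph{negative} if, written with the connectives allowed in a side of a condition, it has all its atoms under an odd number of negations. Simple conditions are of this form. Sahlqvist's theorem states that $\km(\Sigma,\axs)$ is canonical for every set $\axs$ of Sahlqvist formulae~\cite[Thm.~4.42]{BlaRijVen01}. The following standard use of converses lets us work with simple conditions only.

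\begin{lemma}\label{lem:simple}
Every Sahlqvist formula is valid on the same $\Sigma$-frames as some simple condition.
\end{lemma}

\begin{proof}
Let $\neg\theta$ be as above, with boxed atoms $\bx{s_1}p_1,\ldots,\bx{s_k}p_k$. Take new atoms $q_1,\ldots,q_k$, and put $p^*:=\bigvee\{\dia{\conv{s_j}}q_j\mid p_j=p\}$ for each atom $p$ of $\theta$. Form $\theta'$ by replacing the $j$th boxed atom with $q_j$, and each $p$ in the negative parts with $p^*$. Then $\theta'\imp\bot$ is simple.

Since $q_j$ implies $\bx{s_j}p_j^*$, the formula $\theta'$ implies the instance of $\theta$ under $p\mapsto p^*$. Since $\dia{\conv{s_j}}\bx{s_j}p_j$ implies $p_j$, and negative formulae are antitone, $\theta$ implies the instance of $\theta'$ under $q_j\mapsto\bx{s_j}p_j$. So $\neg\theta$ and $\neg\theta'$ are valid on the same frames.
\qed
\end{proof}

We turn a condition into an intuitionistic axiom by naming its negations.

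\begin{definition}[Translation]\label{def:translation}
Let $\neg\gamma_1,\ldots,\neg\gamma_k$ be the occurrences of negated subformulae in a condition $\alpha\imp\beta$, with inner occurrences listed first. Let $s_1,\ldots,s_k$ be their addresses and $q_1,\ldots,q_k$ new atoms. For a subformula occurrence $\delta$, the positive formula $\delta^+$ results from replacing each outermost $\neg\gamma_j$ in $\delta$ by $q_j$. We define $(\alpha\imp\beta)^\dagger$ as
$$
\alpha^+\land\bigwedge_{j}\bx{s_j}(\gamma_j^+\lor q_j)\ \imp\ \beta^+\lor\bigvee_{j}\dia{s_j}(\gamma_j^+\land q_j).
$$
For $k=0$, this is $\alpha\imp\beta$ itself.
\end{definition}

Fig.~\ref{fig:axioms} gives examples. We shall use the \emph{replacement law} of classical modal logic: if $\delta'$ results from $\delta$ by replacing an occurrence of $\gamma$ at address $s$ by $\gamma'$, then $\bx{s}(\gamma\leftrightarrow\gamma')$ implies $\delta\leftrightarrow\delta'$. Applying it to $\neg\gamma_1,\ldots,\neg\gamma_k$ in turn shows that $\km(\Sigma,\emptyset)$ contains
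\begin{equation}\label{eq:replace}
\bigwedge_j\bx{s_j}(q_j\leftrightarrow\neg\gamma_j^+)\ \imp\ (\alpha\leftrightarrow\alpha^+)\land(\beta\leftrightarrow\beta^+).
\end{equation}

\begin{figure}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|}
\hline
Axiom & Frame condition\\
\hline
$\dia{s}A\imp\dia{t}A$ & $R_s\subseteq R_t$\\
$\dia{a}A\imp\dia{aa}A$ & $R_a$ is dense\\
$\dia{\conv{a}a}A\imp\dia{a\conv{a}}A$ & $R_a$ is confluent\\
$\dia{\conv{a}a}A\imp\dia{a}A\lor A\lor\dia{\conv{a}}A$ & $R_a$ does not branch forward\\
$\top\land\bx{a}(\dia{b}\top\lor A)\imp\dia{a}A\lor\dia{a}(\dia{b}\top\land A)$ & $\forall w\exists u\,(wR_au\land\neg\exists v\,uR_bv)$\\
\hline
\end{tabular}
\caption{Translated conditions. The last comes from $\top\imp\dia{a}\neg\dia{b}\top$. Radius $2$ suffices for the last four rows and for any combination of them.}
\label{fig:axioms}
\end{figure}

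\begin{definition}[Axiomatizations]
Lyon's base calculus $\hik$ has the rules modus ponens and necessitation (from $A$ infer $\bx{x}A$), and the following axiom schemes for each $x\in\Sigma$.
\begin{center}
\begin{tabular}{l@{\quad}l}
A0\ \ intuitionistic propositional axioms & A5\ \ $\bx{x}A\land\dia{x}B\imp\dia{x}(A\land B)$\\
A1\ \ $\bx{x}(A\imp B)\imp(\bx{x}A\imp\bx{x}B)$ & A6\ \ $\dia{x}\bot\imp\bot$\\
A2\ \ $\bx{x}(A\land B)\leftrightarrow(\bx{x}A\land\bx{x}B)$ & A7\ \ $(A\imp\bx{x}\dia{\conv{x}}A)\land(\dia{x}\bx{\conv{x}}A\imp A)$\\
A3\ \ $\dia{x}(A\lor B)\leftrightarrow(\dia{x}A\lor\dia{x}B)$ & A8\ \ $(\dia{x}A\imp\bx{x}B)\imp\bx{x}(A\imp B)$\\
A4\ \ $\bx{x}(A\imp B)\imp(\dia{x}A\imp\dia{x}B)$ & A9\ \ $\dia{x}(A\imp B)\imp(\bx{x}A\imp\dia{x}B)$
\end{tabular}
\end{center}
Let $\axs$ be a set of conditions. The calculus $\calc{\infty}$ extends $\hik$ with all substitution instances of the translations of members of $\axs$, and with the rule
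$$
\frac{A\land\bx{S}(D\lor q)\imp B\lor\dia{S}(D\land q)}{A\imp B}\;\cmp{S}
$$
for every finite set $S$ of strings, where the atom $q$ must not occur in $A$, $B$, or $D$. For finite $\Sigma$ and $r\in\mathbb{N}$, the calculus $\calc{r}$ has the same axioms, but has $\cmp{S}$ only for $S=\Sigma^{\leq r}$.
\end{definition}

\begin{definition}[Consequence]
For any of these calculi, $\Gamma\vdash A$ means that $B_1\land\cdots\land B_n\imp A$ is a theorem for some $B_1,\ldots,B_n\in\Gamma$ with $n\geq0$. An \emph{$\axs$-model} is a bi-relational model whose underlying $\Sigma$-frame classically validates $\axs$. We write $\Gamma\Vdash_{\axs}A$ if, in every $\axs$-model, $A$ holds at each world satisfying $\Gamma$. If this holds for $\Gamma=\emptyset$, then $A$ is \emph{$\axs$-valid}.
\end{definition}

\begin{example}
From the axiom for $R_a\subseteq R_{bc}$ we derive
$$
\dia{a}\top\land\bx{b}(A\lor\bx{c}B)\imp\dia{b}A\lor\dia{a}B.
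$$
The rule, with $D=B$ and $S\supseteq\{a,bc\}$, gives us the extra assumption $\bx{a}(B\lor q)$ and the extra alternative $\dia{bc}(B\land q)$. The assumptions yield $\dia{a}B$ or $\dia{a}q$. In the second case the axiom gives $\dia{bc}q$, and hence $\dia{b}A$ or $\dia{bc}(B\land q)$.
\end{example}

\section{Soundness and Completeness}\label{sec:sound-complete}

The complement of a formula is usually not persistent. To justify the rule, we place new worlds below a model, where a fresh atom can be interpreted freely. This is a modal version of the familiar addition of a root to an intuitionistic Kripke model. We state it in a form that also serves Sect.~\ref{sec:necessary}.

\begin{lemma}\label{lem:layer}
Let $M=(W,\leq,\{R_x\},V)$ be a bi-relational model, and let $(W',\{R'_x\})$ be a $\Sigma$-frame with $W\subseteq W'$ and $R_x\subseteq R'_x$. Suppose that $f:W'\to W$ fixes $W$ pointwise and maps the $R'_x$-successors of each $c$ onto the $R_x$-successors of $f(c)$. Put $c\leq'd$ iff $c=d$, or $d\in W$ and $f(c)\leq d$.
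\begin{enumerate}
\item This defines a bi-relational frame. Under the valuation $V\circ f$, each $c$ satisfies the same formulae as $f(c)$ does in $M$.
\item Suppose that $f(c)$ satisfies $A$ but not $B$, and that $c$ has no $R'_s$-successor in $W$ for any $s\in S$. Then no premise of $\cmp{S}$ with conclusion $A\imp B$ is valid on this frame.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The relation $\leq'$ is a preorder and $f$ is monotone. For (F2), let $cR'_xd$ and $c\leq'c'$ with $c'\neq c$. Then $f(c)R_xf(d)$ and $f(c)\leq c'\in W$. So $c'R_xd'$ for some $d'\geq f(d)$ in $W$, and $d\leq'd'$. The claim about formulae follows by induction, since $f$ maps the worlds above $c$ onto those above $f(c)$, and successors onto successors.

(2) Reinterpret the fresh atom $q$ as true on $W$ and at those worlds outside $W$ where $D$ fails. This is monotone and does not affect $A$, $B$, or $D$. Now $D\lor q$ holds everywhere and $D\land q$ fails outside $W$. So the premise fails at $c$.
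\qed
\end{proof}

\begin{theorem}[Soundness]\label{thm:sound}
For every set $\axs$ of conditions, if $\Gamma\vdash A$ in $\calc{\infty}$ or in $\calc{r}$, then $\Gamma\Vdash_{\axs}A$.
\end{theorem}

\begin{proof}
It is enough to show that theorems are $\axs$-valid. The axioms of $\hik$ are valid on all bi-relational frames~\cite[Thm.~1]{Lyo21}, and its rules preserve validity on a frame.

Let $\alpha\imp\beta$ belong to $\axs$. By~\eqref{eq:replace}, its translation is classically true throughout any $\axs$-model. Positive formulae have the same classical and intuitionistic truth values. Moreover, if $w\Vdash\bx{s}P$ with $P$ positive, then $\bx{s}P$ is classically true at $w$. So each world that satisfies the antecedent of $(\alpha\imp\beta)^\dagger$ satisfies its consequent.

Finally, suppose that $A$ holds and $B$ fails at a world $w$ of an $\axs$-model. Apply Lem.~\ref{lem:layer} to the disjoint union of its $\Sigma$-frame and a copy of it, with $c$ the copy of $w$. The union classically validates $\axs$, so the premise of $\cmp{S}$ fails in an $\axs$-model.
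\qed
\end{proof}

We prove completeness under either of the following assumptions.
\begin{description}
\item[(C1)] The logic $\km(\Sigma,\axs)$ is canonical, and the calculus is $\calc{\infty}$.
\item[(C2)] The alphabet is finite, $r\geq2$, all members of $\axs$ are simple and have depth at most $r$, and the calculus is $\calc{r}$.
\end{description}
In both cases $\km(\Sigma,\axs)$ is canonical. Call $S$ \emph{available} if $\cmp{S}$ is a rule of the calculus. For each $x$, some available set contains $\varepsilon$ and $x\conv{x}$. For each member of $\axs$, some available set contains all its addresses.

\begin{definition}[Prime Theory]\label{def:prime}
Let $L$ be a set of formulae that contains the axioms of $\hik$ and is closed under its two rules. A \emph{prime $L$-theory} is a set $\Gamma\supseteq L$ that is closed under modus ponens, omits $\bot$, and contains a disjunct of each disjunction in it.
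\end{definition}

We use the usual prime extension lemma of intuitionistic logic: if there is no finite $\Delta_0\subseteq\Delta$ with $\bigwedge\Delta_0\imp B\in L$, then some prime $L$-theory includes $\Delta$ and omits $B$. Also, diamonds are monotone in $L$, by necessitation and A4.

Now let $L$ be the set of theorems of the calculus. We may assume $\bot\notin L$, as completeness is otherwise trivial. Let $\val{A}$ be the set of prime $L$-theories containing $A$. Then $\val{A}-\val{B}$ is non-empty iff $A\imp B\notin L$.

\begin{definition}[Canonical Algebra]
Let $\alg_0$ be the Boolean algebra of sets generated by the sets $\val{A}$. Let $\alg$ be its completion, that is, the complete Boolean algebra having $\alg_0$ as a dense subalgebra. For $\eb\in\alg$ put
$$
\Diamond_x\eb:=\bigvee\bigl\{\,\val{\dia{x}C}-\val{\dia{x}D}\ \bigm|\ \val{C}-\val{D}\leq\eb\,\bigr\},
$$
and $\Box_x\eb:=-\Diamond_x{-\eb}$. We define $\Diamond_s$, $\Box_s$, and $\Box_S$ as for formulae. Let $\alg_1$ be the least Boolean subalgebra of $\alg$ that includes $\alg_0$ and is closed under every $\Diamond_x$.
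\end{definition}

Each element of $\alg_0$ is a finite union of sets $\val{A}-\val{B}$. Hence every non-zero element of $\alg$ lies above a non-empty set of this form. Two elements \emph{meet} if their meet is non-zero. The next lemma is the only place where completeness uses the new rule. Put
$$
N_S(D,q):=\val{\bx{S}(D\lor q)}-\val{\dia{S}(D\land q)}.
$$

\begin{lemma}\label{lem:dense}
Let $S$ be available and $D$ a formula. Every non-zero $\ea\in\alg$ meets $N_S(D,q)$ for some atom $q$.
\end{lemma}

\begin{proof}
Choose $0\neq\val{A}-\val{B}\leq\ea$ and a fresh $q$. As $A\imp B\notin L$, the premise of $\cmp{S}$ is not in $L$. This says that $\val{A}-\val{B}$ meets $N_S(D,q)$.
\qed
\end{proof}

\begin{lemma}\label{lem:operators}
The following hold in $\alg$.
\begin{enumerate}
\item $\Diamond_x\val{A}=\val{\dia{x}A}$.
\item $\ea$ meets $\Diamond_x\eb$ iff $\eb$ meets $\Diamond_{\conv{x}}\ea$.
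\item Each $\Diamond_x$ preserves all joins, and $\alg$ validates $\km(\Sigma,\emptyset)$.
\item $N_S(D,q)\leq\Box_S(\val{q}\leftrightarrow-\val{D})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Taking $C=A$ and $D=\bot$ gives $\geq$, by A6. Conversely, suppose $\val{C}-\val{D}\leq\val{A}$. Then $C\imp D\lor A\in L$, so $\dia{x}C\imp\dia{x}D\lor\dia{x}A\in L$ by monotonicity and A3. This gives $\leq$.

(2) By symmetry, one direction suffices. Suppose that $\ea$ meets $\Diamond_x\eb$. Then it meets one of the terms of the join, so there are $A,B,C,D$ with
$$
\val{C}-\val{D}\leq\eb,\qquad 0\neq\val{A}-\val{B}\leq\ea\land(\val{\dia{x}C}-\val{\dia{x}D}).
$$
Take an available $S\supseteq\{\varepsilon,x\conv{x}\}$. By Lem.~\ref{lem:dense}, there are an atom $q$ and a prime theory $\Gamma$ lying in both $\val{A}-\val{B}$ and $N_S(B,q)$. Put $A':=A\land q$ and $B':=B\land q$, so that $\val{A'}-\val{B'}\leq\ea$.

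The theory $\Gamma$ contains $B\lor q$ and omits $B$, so it contains $A'$. It also contains $\dia{x}C$, and therefore $\dia{x}(C\land\dia{\conv{x}}A')$, by A7 and A5. It omits $\dia{x}D$ and $\dia{x}\dia{\conv{x}}B'$, and therefore $\dia{x}(D\lor\dia{\conv{x}}B')$, by A3. By monotonicity, $C\land\dia{\conv{x}}A'\imp D\lor\dia{\conv{x}}B'$ is not in $L$. Thus
$$
0\neq(\val{C}-\val{D})\land(\val{\dia{\conv{x}}A'}-\val{\dia{\conv{x}}B'})\leq\eb\land\Diamond_{\conv{x}}\ea.
$$

(3) By (2), $\Diamond_x\eb\leq\ec$ iff $\eb\leq\Box_{\conv{x}}\ec$. So $\Diamond_x$ is a left adjoint and preserves all joins. The adjunction for $\conv{x}$ gives $\eb\leq\Box_x\Diamond_{\conv{x}}\eb$.

(4) By (1) and A7, $\Diamond_{\conv{x}}\val{\bx{x}A}\leq\val{A}$, so $\val{\bx{x}A}\leq\Box_x\val{A}$. Hence $N_S(D,q)$ lies below $\Box_S\val{D\lor q}$. By (1), it also lies below $\Box_S{-\val{D\land q}}$.
\qed
\end{proof}

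We next show that $\alg_1$ validates $\axs$. Call $\eb\in\alg$ \emph{$S$-nameable} if every non-zero element meets $\Box_S(\eb\leftrightarrow\val{C})$ for some formula $C$.

\begin{lemma}\label{lem:nameable}
If $S$ is available, then all elements of $\alg_0$ are $S$-nameable. Under (C1), all elements of $\alg_1$ are $S$-nameable for every finite $S$.
\end{lemma}

\begin{proof}
Each $\val{C}$ is $S$-nameable. The $S$-nameable elements are closed under binary meets: apply the definition twice in succession and conjoin the two formulae. For available $S$, they are closed under complement. Indeed, if $\ea\land\Box_S(\eb\leftrightarrow\val{C})$ is non-zero, it meets some $N_S(C,q)$ by Lem.~\ref{lem:dense}. Then $\ea$ meets $\Box_S(-\eb\leftrightarrow\val{q})$ by Lem.~\ref{lem:operators}(4). This proves the first claim.

With $Sx:=\{sx\mid s\in S\}$, we have
$$
\Box_{Sx}(\eb\leftrightarrow\val{C})\leq\Box_S(\Diamond_x\eb\leftrightarrow\val{\dia{x}C}).
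$$
So $\Diamond_x\eb$ is $S$-nameable if $\eb$ is $Sx$-nameable. Under (C1) every finite $S$ is available, and the second claim follows by induction on the generation of $\alg_1$.
\qed
\end{proof}

\begin{lemma}\label{lem:instances}
Let $\alpha\imp\beta$ belong to $\axs$, and let $S$ be an available set containing all its addresses. Then $\alpha(\eb_1,\ldots,\eb_n)\leq\beta(\eb_1,\ldots,\eb_n)$ whenever its atoms $p_1,\ldots,p_n$ are assigned $S$-nameable elements $\eb_1,\ldots,\eb_n$.
\end{lemma}

\begin{proof}
Suppose that $\ea:=\alpha(\eb_1,\ldots,\eb_n)-\beta(\eb_1,\ldots,\eb_n)$ is non-zero. With the notation of Def.~\ref{def:translation}, we choose a substitution $\sigma$ such that
$$
\ea':=\ea\land\bigwedge_i\Box_S(\eb_i\leftrightarrow\val{\sigma p_i})\land\bigwedge_jN_S(\sigma\gamma_j^+,\sigma q_j)\neq0.
$$
First choose the formulae $\sigma p_i$ one at a time, by nameability. Then choose the atoms $\sigma q_1,\ldots,\sigma q_k$ in order, by Lem.~\ref{lem:dense}. This is possible because $\gamma_j^+$ contains $q_l$ only for $l<j$.

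Evaluate classical formulae in $\alg$ under the assignment $p\mapsto\val{\sigma p}$. By the replacement law, $\ea'$ lies below the value of $\alpha\land\neg\beta$. By Lem.~\ref{lem:operators}(4) and~\eqref{eq:replace}, it lies below the value of $\alpha^+\land\neg\beta^+$. This value is $\val{\sigma\alpha^+}-\val{\sigma\beta^+}$, by Lem.~\ref{lem:operators}(1). Write the $\sigma$-instance of $(\alpha\imp\beta)^\dagger$ as $E\imp E'$. The definition of $N_S$ now gives $\ea'\leq\val{E}-\val{E'}$. But $E\imp E'$ is an axiom, so $\ea'=0$, a contradiction.
\qed
\end{proof}

\begin{lemma}\label{lem:validates}
Under (C1) or (C2), the algebra $\alg_1$ validates $\axs$.
\end{lemma}

\begin{proof}
Under (C1), combine Lems.~\ref{lem:nameable} and~\ref{lem:instances}.

Under (C2), these lemmas cover all assignments into $\alg_0$. We extend this to $\alg$ by density, as in~\cite{GivVen99}. Let $\alpha\imp\beta$ belong to $\axs$. Obtain $\theta(p_1,\ldots,p_n;p'_1,\ldots,p'_n)$ from $\alpha\land\neg\beta$ by priming every occurrence of an atom that is under a negation. Since the condition is simple, $\theta$ is antitone in the primed atoms. The unprimed atoms occur only under $\land$, $\lor$, and diamonds. So $\theta$ preserves directed joins in the tuple of unprimed arguments, by Lem.~\ref{lem:operators}(3).

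Any tuple $\eb\in\alg^n$ is the directed join of the tuples $\ec\in\alg_0^n$ below it. Therefore
$$
\theta(\eb;\eb)=\bigvee_{\ec}\theta(\ec;\eb)\leq\bigvee_{\ec}\theta(\ec;\ec)=0.
$$
So $\alg$ validates the condition, and so does its subalgebra $\alg_1$.
\qed
\end{proof}

It remains to obtain a bi-relational model from $\alg_1$.

\begin{definition}[Saturated Labeling]
Let $L$ be any set as in Def.~\ref{def:prime}. An \emph{$L$-saturated labeling} of a $\Sigma$-frame is a map $\ell$ from its worlds \emph{onto} the prime $L$-theories such that the following are equivalent, for every world $w$, character $x$, and set $\Delta$ of formulae:
\begin{enumerate}
\item[(i)] $\Delta\subseteq\ell(v)$ for some $v$ with $wR_xv$;
\item[(ii)] $\dia{x}\bigwedge\Delta_0\in\ell(w)$ for every finite $\Delta_0\subseteq\Delta$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:canonical}
Assume (C1) or (C2), and let $L$ be the set of theorems, with $\bot\notin L$. Then some $\Sigma$-frame validating $\axs$ has an $L$-saturated labeling.
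\end{lemma}

\begin{proof}
Take the ultrafilter frame of $\alg_1$~\cite{JonTar51}, in which $wR_xv$ iff $\Diamond_x\eb\in w$ for all $\eb\in v$. The algebra $\alg_1$ is countable and validates $\km(\Sigma,\axs)$, so it is a quotient of the Lindenbaum algebra of that logic. Its ultrafilter frame is therefore isomorphic to a generated subframe of the canonical frame~\cite[Ch.~5]{BlaRijVen01}. By canonicity, it is a $\Sigma$-frame validating $\axs$.

Put $\ell(w):=\{A\mid\val{A}\in w\}$, which is a prime $L$-theory. Every prime $L$-theory $\Gamma$ is a label: extend $\{\eb\in\alg_0\mid\Gamma\in\eb\}$ to an ultrafilter of $\alg_1$. Lem.~\ref{lem:operators}(1) shows that (i) implies (ii). Given (ii), the filter generated by $\{\val{A}\mid A\in\Delta\}$ is disjoint from the ideal $\{\eb\in\alg_1\mid\Diamond_x\eb\notin w\}$. An ultrafilter that includes the filter and avoids the ideal witnesses (i).
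\qed
\end{proof}

\begin{lemma}[Truth Lemma]\label{lem:truth}
Let $L$ be any set as in Def.~\ref{def:prime}, and let $\ell$ be an $L$-saturated labeling of a $\Sigma$-frame. Put $w\leq u$ iff $\ell(w)\subseteq\ell(u)$, and $V(w):=\ell(w)\cap\Phi$. This gives a bi-relational model in which $w\Vdash A$ iff $A\in\ell(w)$.
\end{lemma}

\begin{proof}
For (F2), let $wR_xv$ and $w\leq w'$. With $\Delta=\ell(v)$, property (ii) holds at $w$ and hence at $w'$. So $w'$ has an $R_x$-successor above $v$.

We prove the equivalence by induction on $A$. The cases of atoms, $\bot$, $\land$, and $\lor$ are immediate, and the case $\dia{x}B$ is saturation for $\Delta=\{B\}$.

$B\imp C$. If this formula is in $\ell(w)$, then every larger label containing $B$ contains $C$. Otherwise, some prime theory includes $\ell(w)\cup\{B\}$ and omits $C$, and it labels a world above $w$.

$\bx{x}B$. Suppose that $\bx{x}B\in\ell(w)$ and $w\leq uR_xv$. Then $\dia{\conv{x}}\bx{x}B\in\ell(v)$, so $B\in\ell(v)$ by A7. Now suppose that $\bx{x}B\notin\ell(w)$. There is no $C\in\ell(w)$ with $\dia{\conv{x}}C\imp B\in L$, since necessitation, A1, and A7 would give $C\imp\bx{x}B\in L$. By monotonicity and prime extension, some label $\ell(v)$ includes $\{\dia{\conv{x}}C\mid C\in\ell(w)\}$ and omits $B$. Saturation provides $u$ with $vR_{\conv{x}}u$ and $\ell(w)\subseteq\ell(u)$. Hence $w\leq uR_xv$ and $v\not\Vdash B$.
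\qed
\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
Let $\axs$ be a set of conditions, and suppose that $\Gamma\Vdash_{\axs}A$.
\begin{enumerate}
\item If $\km(\Sigma,\axs)$ is canonical, then $\Gamma\vdash A$ in $\calc{\infty}$.
\item If $\Sigma$ is finite, $r\geq2$, and all members of $\axs$ are simple and have depth at most $r$, then $\Gamma\vdash A$ in $\calc{r}$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\Gamma\nvdash A$, then some prime theory includes $\Gamma$ and omits $A$. By Lems.~\ref{lem:canonical} and~\ref{lem:truth}, it is the set of formulae true at a world of an $\axs$-model.
\qed
\end{proof}

\begin{corollary}\label{cor:finite}
Let $\Sigma$ be finite.
\begin{enumerate}
\item For any finite set of Sahlqvist formulae, there is a Hilbert calculus with finitely many axiom schemes and rules that is sound and strongly complete for the bi-relational models whose $\Sigma$-frames validate these formulae.
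\item For any set of inclusions $R_s\subseteq R_t$ with $|s|,|t|\leq r$, where $r\geq2$, a sound and strongly complete calculus results from adding the axioms $\dia{s}A\imp\dia{t}A$ and the rule of radius $r$ to $\hik$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Thms.~\ref{thm:sound} and~\ref{thm:complete}(2), using Lem.~\ref{lem:simple} first in part (1).
\qed
\end{proof}

\begin{remark}
The classes treated in~\cite{Lyo21} are those defined by conditions $\top\imp\dia{x}\top$ and $\dia{s}p\imp\dia{x}p$. For these, the rule is admissible in Lyon's calculi, since they are sound and complete and the rule preserves $\axs$-validity.
\end{remark}

\section{Necessity of the Rule}\label{sec:necessary}

Say that $t$ \emph{cancels down to} $s$ if $s$ results from $t$ by zero or more successive deletions of factors $x\conv{x}$. Throughout this section, $\Sigma$ is finite, $\axs=\{\dia{s}p\imp\dia{t}p\}$, $|t|\geq3$, and $t$ does not cancel down to $s$. The inclusion $R_a\subseteq R_{bcd}$ is an example.

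We follow a standard plan for excluding axiomatizations in finitely many atoms (cf.~\cite{MakSkvShe79}): a frame has so many interchangeable parts that a few atoms cannot distinguish them all.

We need one observation about a finite bi-relational model $M$. Let $L_M$ be the set of formulae true throughout $M$, and $\mathrm{Th}(c)$ the set of those true at $c$. \emph{The prime $L_M$-theories are exactly the sets $\mathrm{Th}(c)$.} For suppose that a prime $L_M$-theory $\Gamma$ differs from all of them. For each $c$, choose either a member of $\Gamma$ false at $c$ or a non-member true at $c$. The conjunction of the former implies the disjunction of the latter throughout $M$, which contradicts primeness. As $M$ is finite, it follows that $\mathrm{Th}$ is an $L_M$-saturated labeling.

\begin{lemma}\label{lem:frames}
For each $\kappa\geq1$, there is a finite bi-relational frame $F$ that validates all $\axs$-valid formulae with at most $\kappa$ atoms, but not all $\axs$-valid formulae.
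\end{lemma}

\begin{proof}
Write $t=t_1yt_2$, where $y\in\Sigma$ and $|t_1|=m:=\lfloor(|t|-1)/2\rfloor$. Then $|t_2|\geq m\geq1$ and $|t|\leq2m+2$. Every edge below is added together with its converse.

\emph{The frame.} Start with a path $w_0,\ldots,w_n$ spelling $s$, whose nodes have generation $0$. To each node $c$ of generation $g<|t|$, attach two new paths starting at $c$ and spelling $t_1$ and $\conv{t_2}$. Their new nodes have generation $g+1$, and we call their endpoints $X(c)$ and $Y(c)$. This produces a finite tree.

Fix a node $c_0$ of generation $|t|-1$. Join each node $c$ of generation $|t|$ to the first new nodes on the two paths of $c_0$, using the same characters as $c_0$ does. Put $X(c):=X(c_0)$ and $Y(c):=Y(c_0)$. These \emph{back edges} have both ends at distance at least $|t|$ from the initial path. In the resulting graph $G$, every node $c$ satisfies $cR_{t_1}X(c)$ and $Y(c)R_{t_2}c$. The set $X$ of all $X(c)$ and the set $Y$ of all $Y(c)$ are disjoint, and both lie at distance at least $m$ from the initial path.

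Choose $K>2^{2\kappa|X\cup Y|}$. Replace each $c\in X\cup Y$ by copies $c^1,\ldots,c^K$, joining two nodes exactly as their originals were joined. Add a set $Z$ consisting of a world $z$ and a world $h(c,i)$ for each copy $c^i$. Let every $R_x$ include $Z\times Z$. For $c\in X$ and $d\in Y$, add
$$
c^iR_y\,h(c,i),\qquad h(d,j)R_y\,d^j,\qquad d^i<h(c,i),\qquad c^i<h(d,j)\ \text{ for } i\neq j.
$$
Finally, put every world below $z$. This gives a partial order. Every non-minimal world lies in $Z$ and so has $z$ as an $R_x$-successor for all $x$. Hence (F2) holds, and we have defined $F$.

\emph{Formulae with few atoms.} Let $M$ be a model on $F$ in which all but $\kappa$ atoms are false everywhere. Each index is carried by $2|X\cup Y|$ worlds. So there are $i\neq j$ such that exchanging these two indices is an automorphism of $M$. For $c\in X$ and $d\in Y$, we obtain
$$
\mathrm{Th}(d^j)=\mathrm{Th}(d^i)\subseteq\mathrm{Th}(h(c,i)),\qquad
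\mathrm{Th}(c^i)\subseteq\mathrm{Th}(h(d,j)).
$$
Add the edges $c^iR_yd^j$ for all $c\in X$ and $d\in Y$. In either direction, the label of a new successor is included in that of an old successor. So $\mathrm{Th}$ remains $L_M$-saturated.

In the enlarged frame, $R_t$ is universal. Indeed, if $u,v\notin Z$ have originals $c,c'$ in $G$, then
$$
u\,R_{t_1}\,X(c)^i\,R_y\,Y(c')^j\,R_{t_2}\,v.
$$
If only $v$ is in $Z$, use $h(X(c),i)$ in place of $Y(c')^j$. If only $u$ is in $Z$, use $h(Y(c'),j)$ in place of $X(c)^i$. If both are in $Z$, stay within $Z$. Lem.~\ref{lem:truth} now gives an $\axs$-model whose worlds satisfy the same formulae as in $M$. So every $\axs$-valid formula holds throughout $M$. This proves the first claim.

\emph{Two properties of $F$.} We return to $F$, without the added edges.

(a) \emph{If $u$ has an $R_x$-successor above $v$, and $v$ has an $R_{\conv{x}}$-successor above $u$, then $uR_xv$.} Suppose that $uR_xv$ fails. Then both successors are strictly above the respective worlds, and by symmetry we may assume $u\notin Z$. The successor of $u$ must be the world $h(\cdot,\cdot)$ attached to $u$. So one of $u,v$ is a copy of a node in $X$ and the other a copy of a node in $Y$. The successor of the $X$-copy forces their indices to agree, and that of the $Y$-copy forces them to differ.

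(b) \emph{$w_0R_tw_n$ fails.} The distance from the initial path to $Z$ is at least $m+1$. A walk from $w_0$ to $w_n$ using an edge within $Z$ therefore has length at least $2m+3>|t|$. So a walk spelling $t$ uses no such edge. Forgetting indices turns it into a walk in $G$ with one leaf attached to each node of $X\cup Y$. It is too short to use a back edge, and hence it is a walk in a tree. Removing immediate backtracks leaves the initial path. Thus $t$ cancels down to $s$, contrary to our assumption.

\emph{Some valid formula fails.} Suppose that $F$ validates every $\axs$-valid formula. Take a model $M$ on $F$ with, for each world $v$, an atom $p_v$ true exactly at the worlds above $v$. By Thm.~\ref{thm:sound}, $\mathrm{Th}(w_0)$ is a prime theory of $\calc{\infty}$. By Lems.~\ref{lem:canonical} and~\ref{lem:truth}, it is the set of formulae true at some world $e_0$ of an $\axs$-model.

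As $L_M$ is closed under necessitation, every world $e$ reachable from $e_0$ along accessibility relations satisfies $L_M$. The formulae true at $e$ therefore form the set $\mathrm{Th}(\lambda(e))$ for a world $\lambda(e)$ of $F$, which is unique by the choice of valuation. If $eR_xe'$, then $\dia{x}p_{\lambda(e')}$ holds at $\lambda(e)$, and $\dia{\conv{x}}p_{\lambda(e)}$ holds at $\lambda(e')$. So $\lambda(e)R_x\lambda(e')$ by (a).

Suppose that $\lambda(e_k)=w_k$ with $k<n$, and let $x$ be the next character of $s$. Then $\dia{x}p_{w_{k+1}}$ provides an $R_x$-successor $e_{k+1}$ of $e_k$ with $\lambda(e_{k+1})\geq w_{k+1}$. The only world strictly above $w_{k+1}$ is $z$, which is not adjacent to $w_k$. Hence $\lambda(e_{k+1})=w_{k+1}$. By induction we obtain $e_0R_se_n$ with $\lambda(e_n)=w_n$. The frame condition gives $e_0R_te_n$, and so $w_0R_tw_n$, contradicting (b).
\qed
\end{proof}

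\begin{theorem}\label{thm:necessary}
Let $\Sigma$ be finite and $\axs=\{\dia{s}p\imp\dia{t}p\}$, where $|t|\geq3$ and $t$ does not cancel down to $s$.
\begin{enumerate}
\item No extension of $\hik$ by the substitution instances of a set of formulae in finitely many atoms proves exactly the $\axs$-valid formulae.
\item For $r<|t|$, the calculus $\calc{r}$ does not prove all $\axs$-valid formulae. Hence, if $|s|\leq|t|$, it is complete iff $r\geq|t|$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) If the extra axioms are $\axs$-valid and use at most $\kappa$ atoms, then all theorems of the extension are valid on the frame of Lem.~\ref{lem:frames}. Some $\axs$-valid formula is not.

(2) Let $\mathscr{C}$ be the class of bi-relational frames on which $\dia{s}p\imp\dia{t}p$ is valid. These are the frames in which $wR_su$ implies $wR_tu'$ for some $u'\geq u$. The frame of Lem.~\ref{lem:frames} belongs to $\mathscr{C}$. So it suffices to show that the rule of radius $r$ preserves validity on $\mathscr{C}$.

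Let $A$ hold and $B$ fail at a world $w$ of a model on a frame in $\mathscr{C}$, with set of worlds $W$. Add as new worlds all walks of length at most $r$ starting at $w$, recording both their worlds and their characters. Let $f$ send a walk to its endpoint and fix $W$. For each such walk $\pi$ and each edge $f(\pi)R_xu$, add an \emph{outward} $x$-edge from $\pi$, together with its converse. It leads to the extension of $\pi$ by this edge if $\pi$ has length less than $r$, and to $u\in W$ otherwise. No world of $W$ is within $r$ steps of the empty walk. By Lem.~\ref{lem:layer}, the premise of the rule fails on the resulting frame.

This frame is in $\mathscr{C}$. If $cR'_sd$, then $f(c)R_sf(d)$, so $f(c)R_tu$ for some $u\geq f(d)$. Lift this last walk to one starting at $c$, using outward edges until $W$ is reached and old edges afterward. As $|t|>r$, the lifted walk ends in $W$, at $u$. Thus $cR'_tu$ and $d\leq'u$. The final claim follows from Thm.~\ref{thm:complete}(2).
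\qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

With one fresh-atom rule, the soundness and completeness theorem for intuitionistic grammar logics extends from context-free productions to unrestricted ones, and further to all Sahlqvist conditions. The calculus is finite when the alphabet and the set of conditions are finite. Allowing the rule for every finite set of strings covers all canonical classical logics with converses.

We do not know whether a fixed radius suffices for every finitely axiomatized canonical logic over a finite alphabet. Thm.~\ref{thm:necessary} also leaves open whether finitely many rules \emph{without} side conditions could replace ours. Finally, our proof uses converses in Lem.~\ref{lem:operators} and produces bi-relational models. It therefore gives no finite calculus in the converse-free language, and none for the first-order Kripke semantics of Ewald and Simpson.

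\begin{thebibliography}{99}

\bibitem{BlaRijVen01}
Blackburn, P., de Rijke, M., Venema, Y.: Modal Logic. Cambridge University Press (2001)

\bibitem{ConPalZha19}
Conradie, W., Palmigiano, A., Zhao, Z.: Sahlqvist via translation. Logical Methods in Computer Science \textbf{15}(1) (2019). arXiv:1603.08220

\bibitem{Ewa86}
Ewald, W.B.: Intuitionistic tense and modal logic. Journal of Symbolic Logic \textbf{51}(1), 166--179 (1986)

\bibitem{CerPen88}
Fari\~nas del Cerro, L., Penttonen, M.: Grammar logics. Logique et Analyse \textbf{31}(121--122), 123--134 (1988)

\bibitem{Ser84}
Fischer Servi, G.: Axiomatizations for some intuitionistic modal logics. Rendiconti del Seminario Matematico, Universit\`a e Politecnico di Torino \textbf{42}(3), 179--194 (1984)

\bibitem{Gab81}
Gabbay, D.M.: An irreflexivity lemma with applications to axiomatizations of conditions on tense frames. In: Aspects of Philosophical Logic, pp. 67--89. Reidel (1981)

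\bibitem{GivVen99}
Givant, S., Venema, Y.: The preservation of Sahlqvist equations in completions of Boolean algebras with operators. Algebra Universalis \textbf{41}, 47--84 (1999)

\bibitem{GroShiClo26}
de Groot, J., Shillito, I., Clouston, R.: Duality for constructive modal logics: from Sahlqvist to Goldblatt--Thomason. arXiv:2601.03762 (2026)

\bibitem{JonTar51}
J\'onsson, B., Tarski, A.: Boolean algebras with operators. Part I. American Journal of Mathematics \textbf{73}(4), 891--939 (1951)

\bibitem{Lyo21}
Lyon, T.S.: A framework for intuitionistic grammar logics. arXiv:2110.00798 (2021)

\bibitem{Lyo22}
Lyon, T.S.: Nested sequents for intuitionistic grammar logics via structural refinement. arXiv:2210.17139 (2022)

\bibitem{Lyo25}
Lyon, T.S.: Nested sequents for intuitionistic multi-modal logics: modularity, cut-elimination, and undecidability. arXiv:2511.22174 (2025)

\bibitem{MakSkvShe79}
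Maksimova, L.L., Skvortsov, D.P., Shehtman, V.B.: The impossibility of a finite axiomatization of Medvedev's logic of finitary problems. Soviet Mathematics Doklady \textbf{20}, 394--398 (1979)

\bibitem{MarMorStr21}
Marin, S., Morales, M., Stra{\ss}burger, L.: A fully labelled proof system for intuitionistic modal logics. Journal of Logic and Computation \textbf{31}(3), 998--1022 (2021)

\bibitem{PloSti86}
Plotkin, G., Stirling, C.: A framework for intuitionistic modal logics. In: Theoretical Aspects of Reasoning about Knowledge, pp. 399--406. Morgan Kaufmann (1986)

\bibitem{Sim94}
Simpson, A.K.: The Proof Theory and Semantics of Intuitionistic Modal Logic. Ph.D. thesis, University of Edinburgh (1994)

\bibitem{TakTit84}
Takeuti, G., Titani, S.: Intuitionistic fuzzy logic and intuitionistic fuzzy set theory. Journal of Symbolic Logic \textbf{49}(3), 851--866 (1984)

\bibitem{Ven93}
Venema, Y.: Derivation rules as anti-axioms in modal logic. Journal of Symbolic Logic \textbf{58}(3), 1003--1034 (1993)

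\end{thebibliography}

\end{document}
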